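# Degree Bounds and Their Likelihood: The Exact Order of Lasserre's Hierarchy on Regular Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a compact basic semialgebraic set of dimension $d\ge2$, given by an archimedean system of constraints whose active gradients are independent at every point. For a random polynomial $f$ of fixed, sufficiently large degree, $f-\min_Kf$ has a presentation in terms of sums of squares with probability 1. We show that the probability that degree $r$ does not suffice is $r^{-\alpha+o(1)}$. Here $\alpha=4$ if $K$ has a corner, $\alpha=35/2$ if $K$ has boundary but no corner, $\alpha=28$ if $K$ has no boundary and $d\ge3$, and $\alpha=65/2$ if $K$ has no boundary and $d=2$. The main tool is a version of Hilbert's theorem on ternary quartics for power series over a real closed valued field.

Let $V\subseteq\mathbb R^n$ be an irreducible algebraic set of dimension $d$, let $M$ be the quadratic module of $\mathbb R[V]$ generated by polynomials $g_1,\dots,g_l$, and put
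$$K=\{p\in V\mid g_1(p)\ge0,\dots,g_l(p)\ge0\}.$$
We assume that $M$ is archimedean and $K\neq\emptyset$. Write $f_*$ for the minimum of a polynomial $f$ on $K$. By Putinar's theorem [18], $f-\lambda\in M$ for every $\lambda<f_*$. Define $\operatorname{ord}(f)$ to be the least $r$ such that
$$f-f_*=\sigma_0+\sigma_1g_1+\dots+\sigma_lg_l\quad\text{in }\mathbb R[V],$$
with each $\sigma_j$ a sum of squares of polynomials of degree $\le r$. Put $\operatorname{ord}(f)=\infty$ if there is no such $r$. This number measures how far one must go in Lasserre's hierarchy [13] to certify $f_*$ exactly.

Marshall [15] showed that, when the constraints are well behaved, his boundary hessian conditions hold with probability 1, so $\operatorname{ord}(f)$ is almost surely finite. See also Nie [16]. The degree bounds in [15] are not explicit, and leave open how large $\operatorname{ord}(f)$ is likely to be. By Scheiderer [20], no bound in terms of $\deg f$ exists when $\dim K\ge2$. Huang [12] gives explicit bounds, exponential in certain condition numbers.

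The closest earlier work is that of Baldi, Kozhasov and Slot [2] on Gaussian forms on spheres of dimension $\ge4$. They show that the error of the $r$-th relaxation is smaller than any given power of $1/r$ outside an event of probability $O(r^{-2/3+\epsilon})$, and is non-zero with probability at least $cr^{-280}$. They also announce, with a machine-checked proof, that the expected error is $r^{-32}$ up to logarithms. Since the worst-case error has order $r^{-4}$ [3], this is consistent with our exponent 28. A bound on the expected error, however, does not bound the probability that the error is non-zero.

We determine the rate of decay of that probability for all regular constraints with $d\ge2$ and all sufficiently large degrees of $f$. The result is stated in Section 1. In Section 2 we extend Hilbert's theorem on ternary quartics [11] to certain power series. In Section 3 an ultraproduct argument, in the spirit of [15, Corollary 1.6], turns this into a uniform local statement in dimension two. Section 4 passes to higher dimensions and estimates probabilities. Section 5 assembles exact presentations from local ones, and Section 6 proves the matching lower bounds.

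## 1 The Distribution of the Order

We use the following strengthening of condition $(*)$ of [15, §4]. It is the usual linear independence constraint qualification.

$(**)$ Each $p\in K$ is a non-singular point of $V$, and the $g_j$ which vanish at $p$ are part of a system of local parameters at $p$.

Call $p\in K$ a *boundary point* if some $g_j$ vanishes at $p$, and a *corner* if at least two do. Let $\mathcal P_m$ be the space of polynomials of degree $\le m$ in $n$ variables, with any norm.

**Theorem 1.1** *Suppose $M$ is archimedean, $(**)$ holds, $d\ge2$, $m\ge6$, and $m>2\deg g_j$ for all $j$. Let $f$ be uniformly distributed in the unit ball of $\mathcal P_m$. Then*
$$\operatorname{Prob}(\operatorname{ord}(f)>r)=r^{-\alpha+o(1)}\qquad(r\to\infty),$$
*where*
$$\alpha=\begin{cases}4&\text{if $K$ has a corner,}\\ 35/2&\text{if $K$ has a boundary point but no corner,}\\ 28&\text{if $K$ has no boundary point and $d\ge3$,}\\ 65/2&\text{if $K$ has no boundary point and $d=2$.}\end{cases}$$

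**Corollary 1.2** *Under the same hypotheses, the $k$-th moment of $\operatorname{ord}(f)$ is finite for $0<k<\alpha$ and infinite for $k>\alpha$.*

**Example 1.3** Take $m\ge6$, $d\ge2$ and the standard presentations. The exponent is 4 for cubes and simplices, $35/2$ for balls, $65/2$ for $S^2$, and 28 for $S^d$ with $d\ge3$.

*Note.* 1. Since $\operatorname{ord}(cf)=\operatorname{ord}(f)$ for $c>0$, the theorem also holds for any non-degenerate centered Gaussian distribution. The upper bound holds for any bounded density with bounded support, for instance for a small uniform perturbation of a fixed polynomial.

2. The constraints and $m$ are fixed. The $o(1)$ depends on them, and our proof does not make it effective.

By $(**)$, each point of $K$ has a *chart*. Its coordinates are positive multiples $t_1,\dots,t_a$ of the active $g_j$, together with affine linear functions $w_1,\dots,w_{d-a}$. They identify a neighbourhood of the point in $K$ with the box $[0,1]^a\times[-1,1]^{d-a}$. The *inner box* is given by $t_i\le\frac14$, $|w_i|\le\frac12$. We fix finitely many charts whose inner boxes cover $K$.

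## 2 Quartics over a Valued Field

In this section $R$ is a real closed field, complete for a non-trivial valuation of rank one. Its valuation ring $B$ is assumed convex, with maximal ideal $\mathfrak m$ and real closed residue field $k$. We write $a\preceq b$ or $a=O(b)$ if $a\in bB$, and $a\prec b$ if $a\in b\mathfrak m$. For series, these relations are applied coefficientwise.

Let $R\{x,y\}$ be the Tate algebra of series whose coefficients tend to 0. For $G$ in this algebra, $\|G\|\in R$ is the absolute value of a largest coefficient. We write $G_j$ for the homogeneous part of degree $j$, $\bar G\in k[x,y]$ for the reduction of $G\in B\{x,y\}$, and $z=(x,y)$. Call $G$ *psd* if $G\ge0$ on $B^2$. Let $\mathcal S$ be the closure of the set of sums of squares in $R\{x,y\}$.

We use Hensel's lemma and Weierstrass division and preparation [6] freely. They give the following facts.

(a) If $h\prec1$, then $1+h$ is a square. If $\sum h_i^2\preceq1$, then each $h_i\preceq1$, because $k$ is real.

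(b) If $\bar G$ is monic in $y$, then $G$ is a unit with reduction 1 times a monic polynomial in $B\{x\}[y]$. This polynomial depends continuously on $G$. If $G$ is psd, the polynomial is non-negative on $B\times R$.

(c) A psd element of $R\{x\}$ is a sum of squares, since the real roots of its Weierstrass polynomial lie in $B$ and so have even multiplicity. By completing the square, a psd $G$ is a sum of squares whenever $\bar G$ is, up to a constant, monic of degree $\le2$ in one of the variables.

**Lemma 2.1** *Suppose $G\in B\{x\}[y]$ is monic of degree 4 in $y$ and $G\in\mathcal S$. Then $G$ is a limit of sums of squares of elements of $B\{x\}[y]$ of degree $\le2$ in $y$.*

**Proof** By (a) and (b) we may assume $G=\sum h_i^2$. The $\bar h_i$ have $y$-degree $\le2$. Their coefficients of $y^2$ have squares summing to 1, so they are constants. After an orthogonal transformation over $B$, $\bar h_1$ is monic quadratic and the other $\bar h_i$ have $y$-degree $\le1$.

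For $i=2,3,\dots$ in turn, replace $(h_1,h_i)$ by
$$(1+\theta^2)^{-1/2}(h_1+\theta h_i,\ h_i-\theta h_1),$$
choosing $\theta\prec1$ in $B\{x,y\}$ so that the second entry has $y$-degree $\le1$. This requires $\theta$ to be the quotient, on division by $h_1$, of $h_i+((1+\theta^2)^{-1/2}-1)(h_i-\theta h_1)$. The contraction principle provides such a $\theta$. At the end $h_1^2$ is a monic quartic in $y$, so $h_1$ is a monic quadratic by uniqueness in Weierstrass preparation. ■

The next result is our form of Hilbert's theorem.

**Theorem 2.2** *Let $G\in B\{x,y\}$ be psd with $\deg\bar G=4$. Suppose the leading form of $\bar G$ is not the fourth power of a linear form, and $\bar G$ is not a translate of the square of a definite quadratic form. Then $G\in\mathcal S$.*

**Proof** *Step 1: a quaternion matrix.* After a linear change of variables and (b), $G$ is a monic quartic in $y$. Truncating and adding a small constant, we may assume it is a polynomial. The set of $x\in R$ for which $G(x,\cdot)$ takes a negative value is semialgebraic and misses $B$. It therefore lies in $|x|\ge x_0$ for some $x_0\succ1$. After adding $(x^2/x_0)^j$ with $j$ large, we may assume $G\ge0$ on $R^2$.

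By Pfister's theorem, $G$ is a sum of four squares in $R(x,y)$. By Cassels' theorem it is then a sum of four squares in $R(x)[y]$; see [17] for both. Let $\mathbb H$ be the quaternions over $R$, with norm $\mathrm N$. We get $G=\mathrm N(y^2+c_1y+c_0)$ with $c_i\in\mathbb H(x)$.

For a $2\times2$ quaternion matrix $A=(a_{ij})$, the reduced characteristic polynomial is
$$\mathrm N(a_{21})\,\mathrm N\big((y-a_{11})a_{21}^{-1}(y-a_{22})-a_{12}\big)\quad\text{or}\quad \mathrm N(y-a_{11})\,\mathrm N(y-a_{22}),\tag{2.1}$$
according as $a_{21}\ne0$ or $a_{21}=0$. So $G$ is the reduced characteristic polynomial of a companion matrix $A$, and $G(A)=0$. By (2.1), it suffices to conjugate $A$ to a matrix over $\mathbb H\{x\}$ in which $a_{21}$ is zero or a unit.

*Step 2: an integral form.* This is a reduction of Birkhoff–Grothendieck type. For $0\ne c\in\mathbb H[x]$, let $[c]$ be the pair consisting of the Gauss norm of $c$ and the degree of the reduction of $c/\|c\|$, ordered lexicographically. As $k$ is real, this defines a multiplicatively written valuation of $\mathbb H(x)$. The coefficient of $y^{4-j}$ in $G$ has value $\le[x]^j$.

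On the right vector space $\mathbb H(x)^2$, let $[v]$ be the largest value of a coordinate of $(x^{-j}A^jv)_{0\le j\le3}\in\mathbb H(x)^8$. Since $G(A)=0$, we have $[Av]\le[x][v]$. Call $e_1,e_2$ *orthogonal* if $[e_1c_1+e_2c_2]=\max_i[e_i][c_i]$ for all $c_1,c_2$.

The module $\sum_{j\le3}A^j\mathbb H[x]^2$ is $A$-stable and free of rank 2. We claim it has an orthogonal basis. Given any basis $e_1,e_2$, some $e=e_2+e_1\gamma\delta^{-1}$ with $\gamma,\delta\in\mathbb H[x]$ is orthogonal to $e_1$: clear a coordinate in $\mathbb H(x)^8$ at which $e_1$ is largest. Choose all these data with $\deg\delta$ minimal. By Euclidean division, changing $e_2$, we may assume $\deg\gamma<\deg\delta$. If $[e_1\gamma\delta^{-1}]>[e]$, then $e_2$ is orthogonal to $e\delta\gamma^{-1}=e_1+e_2\delta\gamma^{-1}$, contrary to minimality. So $[e_1\gamma\delta^{-1}]\le[e]$, and then $e_1,e_2$ are orthogonal.

Scale and order this basis so that $[e_2]=[x]^j[e_1]$ with $j\ge0$. In this basis the $a_{ij}$ are polynomials with coefficients $O(1)$, and
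$$\deg\bar a_{11}\le1,\quad\deg\bar a_{22}\le1,\quad\deg\bar a_{21}\le1-j,\quad\deg\bar a_{12}\le1+j.$$
If $j=0$, triangularize the coefficient of $x$ in $\bar A$ by a constant conjugation. This is possible because a quaternion matrix over the real closed field $k$ has a right eigenvector. In all cases, then, $\bar a_{21}$ is constant. If it is non-zero, $a_{21}$ is a unit and we are done.

*Step 3: the case $\bar a_{21}=0$.* Write $\bar a_{11}=\alpha x+\alpha_0$ and $\bar a_{22}=\beta x+\beta_0$. Conjugation by a lower unipotent matrix with entry $\zeta$ replaces $a_{21}$ by
$$a(\zeta)=a_{21}+a_{22}\zeta-\zeta a_{11}-\zeta a_{12}\zeta.$$

Suppose $\alpha$ and $\beta$ are not conjugate, so that $\zeta\mapsto\beta\zeta-\zeta\alpha$ is invertible. Put $\partial c=(c-c(0))/x$. Lifting $\alpha,\beta,\alpha_0,\beta_0$, we see that $\zeta\mapsto\partial(a_{22}\zeta-\zeta a_{11})$ is the sum of this invertible map, an integral map which lowers degrees, and a map of norm $\prec1$. It is therefore an isometric automorphism of $\mathbb H\{x\}$. The contraction principle gives $\zeta\prec1$ with $\partial a(\zeta)=0$. Then $a(\zeta)$ is a constant, hence zero or a unit.

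Suppose $\alpha$ and $\beta$ are conjugate. We may assume $\alpha=\beta$. The hypothesis on the leading form shows $\alpha\notin k$. If $\beta_0c=c\alpha_0$ for both $c=1$ and $c=\alpha$, then $\beta_0=\alpha_0\in k(\alpha)$ and $\bar G=\mathrm N(y-\alpha x-\alpha_0)^2$, which is excluded. So $\beta_0c-c\alpha_0\neq0$ for one of these $c$. Lift $c$, and choose $\epsilon\in R$ with $a_{21}\prec\epsilon\prec1$. Then $a(\epsilon c)/\epsilon$ reduces to this non-zero constant, so $a(\epsilon c)$ is a unit. ■

To handle the square of a definite form we need two more lemmas.

**Lemma 2.3** *Let $h_1,h_2\in B\{x,y\}$ have reductions of degree 2 with coprime leading forms.*

(i) *There are quadratic polynomials $q_i=h_i+A_{i1}h_1+A_{i2}h_2$, where $A_{ij}\in B\{x,y\}$ is $\preceq$ the norm of the part of $h_i$ of degree $\ge3$.*

(ii) *Let $L\succeq1$, and let $G\in B[x,y]$ satisfy $G_j\prec L^{4-j}$ for $j\ge5$. Suppose there are $C,C_0\ge1$ in $B$ such that, on $LB^2$,*
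$$h_1^2+h_2^2\le CG\ \text{ for }|z|\le C_0,\qquad|z|^4\le CG\ \text{ for }|z|\ge C_0.$$
*Then $G(Lz)\in\mathcal S$.*

**Proof** (i) Two coprime binary quadratic forms generate all forms of degree $\ge3$. By successive approximation, every series can be divided by $h_1,h_2$ with a remainder of degree $\le2$ and no increase in norm. Apply this to the part of $h_i$ of degree $\ge3$.

(ii) The reduction $\bar G$ has a positive definite quartic leading form $\Lambda$. Also $q_i^2\le C'G$ on $LB^2$ for some $C'\in B$. Choose $i$ so that the leading form $\lambda$ of $\bar q_i$ has $\lambda^2$ not proportional to $\Lambda$. All but finitely many members of the pencil $\Lambda-\epsilon\lambda^2$ then have a simple complex root. For a suitable unit $\epsilon$ with $0<\epsilon<1/C'$, Theorem 2.2 applies to $L^{-4}(G-\epsilon q_i^2)(Lz)$. ■

The next proof subtracts squares for as long as possible, a device used by Choi and Lam [7].

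**Lemma 2.4** *Let $0<\pi\prec1$ and $Q=x^2+y^2-1$. Suppose $G\in B[x,y]$ is non-negative on $\Delta=\{|z|\le2\}$, $\bar G=Q^2$, and $G_j\preceq\pi^{j-4}$ for $j\ge5$. Then*
$$G=h^2+S_2+S_3+\cdots,$$
*where $\bar h=Q$, the part of $h$ of degree $j$ is $O(\pi^{\lceil j/2\rceil-1})$, and $S_i\preceq\pi^{i-2}$ is a sum of squares of harmonic polynomials of degree $\le i$. Moreover $S_2\prec1$.*

**Proof** Let $\mathcal A_i$ be the set of $P\in B\{x,y\}$ with $P_j\preceq\pi^{\lceil j/2\rceil-i}$ for all $j$. Then $G\in\mathcal A_2$ and $\mathcal A_1\mathcal A_1\subseteq\mathcal A_2$. Each $P\in\mathcal A_2$ is uniquely $Q\cdot T(P)$ plus a harmonic series, where $T(P)\in\mathcal A_1$ and $T$ does not increase norms. If $\bar P=Q^2$, solve $w=\frac12T(P-Q^2-w^2)$ by contraction, with $w\prec1$. This gives
$$P=h^2+E,\qquad h=Q+w\in\mathcal A_1,\qquad E\in\mathcal A_2\text{ harmonic},\quad E\prec1.$$
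Both $h$ and $E=E(P)$ depend continuously on $P$.

Start with $P^{(1)}=G$. For $i\ge2$, consider the sums $S$ of squares of harmonic polynomials of degree $\le i$ such that $S\le P^{(i-1)}$ on $\Delta$. On the oval $h=0$ belonging to $P^{(i-1)}$ we have $S\le E(P^{(i-1)})$. A non-zero harmonic polynomial over $k$ does not vanish identically on the unit circle, so $S\preceq\|E(P^{(i-1)})\|$. These $S$ form a closed and bounded semialgebraic set. Choose $S_i$ in it maximizing the mean value on the unit circle, and put $P^{(i)}=P^{(i-1)}-S_i$.

We claim, inductively, that $E(P^{(i)})\preceq\pi^{i-1}$. The previous step gives $P^{(i)}\in\mathcal A_2$. Suppose $\kappa=\|E(P^{(i)})\|\succ\pi^{i-1}$. Then $E(P^{(i)})/\kappa$ reduces to a non-zero harmonic polynomial of degree $\le2i$.

Use polar coordinates $x+\sqrt{-1}\,y=\rho\zeta$. By Hensel's lemma, $\partial_\rho P^{(i)}=0$ defines a Laurent series $\rho(\zeta)$ with reduction 1. Along this curve $h=O(\kappa)$, so $P^{(i)}=E(P^{(i)})+O(\kappa^2)$. By Weierstrass preparation, the restriction of $P^{(i)}$ to the curve has at most $4i$ zeros, counted with multiplicity. All zeros of $P^{(i)}$ in $\Delta$ lie on the curve, and have even multiplicity there.

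The harmonic polynomials of degree $\le i$ form a space of dimension $2i+1$. So a non-zero one, $e$, vanishes along the curve to half the order of each of these zeros. As $\partial_\rho^2P^{(i)}>0$ near the curve, $e^2/P^{(i)}$ is locally bounded on $\Delta$. By the transfer principle it is bounded. This contradicts the maximality of $S_i$ and proves the claim.

Thus $S_i\preceq\pi^{i-2}$, and $E(G-\sum S_i)=0$. ■

**Proposition 2.5** *Let $H\in B[[x,y]]$ and $0<\xi\prec1$. Suppose $\xi^{-4}H(\xi z)$ is a psd element of $B\{x,y\}$, and $\bar H_4$ is neither zero nor the fourth power of a linear form. Then either $H(\xi z)\in\mathcal S$, or $\bar H_4$ is definite and*
$$\xi^{-8}H(z_0+\xi^2z)=q^2+O(\xi)\tag{2.2}$$
*for some $z_0\preceq\xi$ and some quadratic $q\in B[x,y]$.*

**Proof** By Theorem 2.2 and a linear change of variables, we may assume $\bar H_4=|z|^4$. Suppose (2.2) fails. It then fails for all close approximations of $H$. So we may assume $H$ is a polynomial with a positive lower bound on $\xi B^2$.

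By Hensel's lemma, the gradient of the Laplacian of $H$ vanishes at some $z_0\preceq\xi$. Move $z_0$ to the origin, and put
$$\pi=\max_{j\le3}\|H_j\|^{1/(4-j)}\preceq\xi,\qquad G(z)=\pi^{-4}H(\pi z),\qquad L=\xi/\pi.$$
We must show $G(Lz)\in\mathcal S$. We have $G\in B[x,y]$, and $G_j\preceq\pi^{j-4}\prec L^{4-j}$ for $j\ge5$. Hence $|z|^4\le2G$ on $LB^2$ outside some disc with radius in $B$. By construction, $\bar G$ is not a translate of $|z|^4$.

Suppose $\bar G$ is not a square. Theorem 2.2 and the positive lower bound give $e_i\in B\{x,y\}$ with $\sum e_i^2\le2G$ on $B^2$ and $\sum\bar e_i^2=\bar G$. The $\bar e_i$ span a space of dimension $\ge2$ of polynomials of degree $\le2$. A common factor of the leading forms of its elements divides $|z|^4$. It cannot be $|z|^2$, since some non-zero element would then have degree $<2$. So the ideal generated by the $e_i$ contains a pair $h_1,h_2$ as in Lemma 2.3, and part (ii) of that lemma applies.

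Otherwise $\bar G=(|z|^2+c)^2$ with $c\ne0$. If $c>0$, apply Lemma 2.3(ii) with $x^2,y^2$. If $c<0$, multiply $\pi$ by a unit to make $c=-1$, and apply Lemma 2.4. When $\pi\succ\xi^2$, we have $\pi L^2\prec1$. The resulting expansion then converges after the substitution $z\mapsto Lz$, and we are done.

So assume $\pi\preceq\xi^2$, and put $\kappa=\|S_2\|$. If $\kappa\preceq\xi$, then $G=q^2+O(\xi)$, where $q$ is the quadratic truncation of $h$. Enlarging the scale from $\pi$ to $\xi^2$ gives (2.2), a contradiction. Hence $\xi\prec\kappa\prec1$.

Take a summand $\kappa e^2$ of $S_2$ with $\bar e\ne0$. Put $h_1=h$ and $h_2=x^{2-\deg\bar e}e$. The leading form of $\bar h_2$ has a real zero, so it is prime to $|z|^2$. On $\Delta$ we have $G\ge h_1^2+c'\kappa h_2^2$ for a positive unit $c'$. Lemma 2.3(i) gives $q_1=h+O(\pi)$ with
$$q_1^2\le h_1^2+O(\pi)(h_1^2+h_2^2)\quad\text{on }\Delta.$$
For $C\in B$ large, consider
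$$G'=\kappa^{-1}\big(G-(1-C\kappa)q_1^2\big)=Cq_1^2+\kappa^{-1}(G-q_1^2).$$
The last term lies in $B[x,y]$, and its part of degree $j\ge5$ is $\preceq\pi^{j-4}/\kappa\prec L^{4-j}$. So $G'\ge|z|^4$ on $LB^2\setminus\Delta$. On $\Delta$, since $\pi\prec\kappa$, $G'$ is at least a positive unit times $h_1^2+h_2^2$. Lemma 2.3(ii) gives $G'(Lz)\in\mathcal S$, and hence $G(Lz)\in\mathcal S$. ■

## 3 Local Presentations in Dimension Two

We return to the real numbers. Let $F(t,w)$ be smooth on the box $[0,1]^a\times[-1,1]^{d-a}$, and put $\tilde F(s,w)=F(s_1^2,\dots,s_a^2,w)$. The *$\eta$-cell* of a point $p$ is given by
$$|\sqrt{t_i}-\sqrt{t_i(p)}|\le\eta,\qquad|w_i-w_i(p)|\le\eta.$$
We say $F$ is *$(\eta,N,D)$-presentable* at $p$ if there are sums of squares $\sigma_j$ of polynomials of degree $\le D$ in $(t,w)$ such that
$$\Big|F-\sigma_0-\sum t_j\sigma_j\Big|<\eta^N\quad\text{on the $\eta$-cell of }p.$$

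A *frame* in the plane is a system $(x,y)$ of orthonormal affine coordinates. Given a frame and $\eta\le\mu\le1$, put $\xi=\eta/\mu$ and $\hat G(x,y)=\mu^{-6}G(\mu x,\mu^{3/2}y)$. We say $G$ is *$\mu$-flat* in the frame if
$$\hat G=O(1),\qquad\xi^{-8}\hat G(\xi^2x,\xi^2y)=q^2+O(\xi),\qquad q=O(1)\tag{3.1}$$
for some polynomial $q$ of degree $\le2$. Here the bounds refer to Taylor coefficients of order $\le5$ at the origin, and the implied constants are $\eta^{-\epsilon}$ for a given $\epsilon>0$.

**Proposition 3.1** *Suppose $d\le2$ and $a\le1$. Given a bounded set $\mathcal C$ of $C^\infty$ functions on the box, an integer $N$, and $\epsilon>0$, there is $D$ such that the following holds for all small $\eta$. If $F\in\mathcal C$ is non-negative and is not $(\eta,N,D)$-presentable at a point $p$ of the inner box, then $d=2$ and $\tilde F$ is $\mu$-flat, for some $\mu\in[\eta,1]$, in a frame with origin near $p$. When $a=1$, one may require in addition one of the following:*

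(i) *$\mu=\eta$;*

(ii) *the origin is at distance $\ge\eta^\epsilon\mu$ from the line $s=0$;*

(iii) *the line $s=0$ is one of the axes of the frame.*

**Proof** Suppose not. Take counterexamples $(F_i,p_i,\eta_i)$ with $D=i$ and $\eta_i\to0$, and fix a non-principal ultrafilter. Let $R$ be the ring of sequences bounded by some power of $1/\eta_i$, modulo those bounded by every power of $\eta_i$, both along the ultrafilter. This is Robinson's field [14]. It is real closed, and complete for the valuation $\lim\log|a_i|/\log\eta_i$, so Section 2 applies.

Let $\eta\in\mathfrak m$ be the class of $(\eta_i)$. The Taylor series of the $\tilde F_i$ at $p_i$ define a series $G$ over $B$. By Taylor's theorem, its values and derivatives at points with coordinates in $\mathfrak m$ are the classes of those of the $\tilde F_i$. In particular $G\ge0$ at these points.

If $G(\eta z)\in\mathcal S$, then a single polynomial approximation shows that almost all $F_i$ are presentable, a contradiction. When $a=1$, this requires passing from $s$ to $t=s^2$. If $s(p)\preceq\eta$, average over $s\mapsto-s$, which replaces $(h_0(t,w)+sh_1(t,w))^2$ by $h_0^2+th_1^2$. If $s(p)\succ\eta$, expand $s$ as a binomial series in $t-s(p)^2$.

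By (c), this settles $d\le1$. For $d=2$ we may assume $G(\eta z)\notin\mathcal S$. It suffices to prove (3.1) and the additional requirement over $R$, since they then hold for almost all $i$.

*Dominant terms.* Let $P\neq0$ be a series over $B$ which is non-negative at points with coordinates in $\mathfrak m$. For $\rho\prec1$, let $n(P,\rho)$ be the largest degree of a dominant term of $P(\rho z)$. It is even, being the degree of a non-negative polynomial over $k$. If $n(P,\eta)\ge6$, then $P(\eta z)\preceq\eta^6$. If $n(P,\eta)=4$, let $\mu(P)$ be the largest radius $\preceq1$ at which the quartic terms are dominant. Then
$$\mu(P)\succ\eta,\qquad n(P,\rho)=4\ \text{ for }\eta\preceq\rho\prec\mu(P),\qquad\|P_4\|\mu(P)^4\preceq\mu(P)^6.\tag{3.2}$$
The last relation holds because $n(P,\mu(P))\ge6$ when $\mu(P)\prec1$.

By (c), after a rotation, $n(G,\eta)\le2$ is impossible. If $n(G,\eta)\ge6$, then (3.1) holds with $\mu=\eta$ and $q=0$. So let $n(G,\eta)=4$ and $\mu_1=\mu(G)$. Replace $G$ by $G(\mu_1z)/(\|G_4\|\mu_1^4)$, and $\eta$ by $\eta/\mu_1$. This is legitimate. If the new series is $\mu$-flat, the old one is $\mu_1\mu$-flat, because by (3.2) the old $\hat G(x,y)$ is an $O(1)$ multiple of the new $\hat G(x,\mu_1^{1/2}y)$. Conditions (i)–(iii) also carry over.

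*The Weierstrass polynomial.* After a rotation, the coefficient of $y^4$ is a unit. Preparation over the $(\eta,x)$-adically complete ring $B[[x]]$ gives
$$G=UH,\qquad H=Y^4+a_2(x)Y^2+a_1(x)Y+a_0(x),\qquad Y=y-\varphi(x).$$
Here $U$ is the square of a unit, $a_i,\varphi\in B[[x]]$, and $H\ge0$ on $\mathfrak m\times R$. Put $I=a_2^2+a_0$. Evaluating at $Y=0$ and $Y=\pm I^{1/4}$ gives, on $\mathfrak m$,
$$0\le a_0\le I,\qquad a_2^2\le I,\qquad a_1^4\le81I^3.$$
In particular $I\ne0$, as otherwise $G$ is a square. With $\omega(\rho)=\|I(\rho x)\|^{1/4}$, it follows that
$$H^\rho=\omega(\rho)^{-4}H(\rho x,\omega(\rho)Y)\in B\{x\}[Y].$$
Moreover, the coefficient of $Y^i$ in its reduction has degree $\le(4-i)n(I,\rho)/4$. By Lemma 2.1, $H^\eta\in\mathcal S$ would imply $G(\eta z)\in\mathcal S$. So $H^\eta\notin\mathcal S$. We consider the possible values of $n(I,\eta)$.

If $n(I,\eta)=0$, the reduction of $H^\eta$ is a non-negative quartic in $k[Y]$ and is not a fourth power. It is a product of two coprime quadratics, either real and non-negative or complex conjugate. Hensel's lemma lifts the factorization. Real factors are psd, since they have no common zero. So $H^\eta$ is a sum of squares, a contradiction.

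If $n(I,\eta)=2$, give $x$ weight 2 and $Y$ weight 1. The top part $Y^4+\beta xY^2+\gamma x^2$ of the reduction is non-negative, and $\beta^2+\gamma\ne0$. So $\gamma>0$, and (c) gives a contradiction.

If $n(I,\eta)=4$, put
$$\mu=\mu(I),\qquad\omega=\|I_4\|^{1/4}\mu\preceq\mu^{3/2},\qquad H^*=\omega^{-4}H(\mu x,\omega Y).$$
For $\eta\preceq\rho\prec\mu$ we have $H^\rho=(\rho/\mu)^{-4}H^*(\rho z/\mu)$, up to the choice of a unit in $\omega(\rho)$. Letting $\rho$ approach $\mu$ shows $H^*\in B[[x]][Y]$. The reduction of $H^*_4$ is monic in $Y$, has no term $xY^3$, and is not $Y^4$. Proposition 2.5 shows that it is definite, and that $H^*$ satisfies (2.2) with $\xi=\eta/\mu$ at some $z_0=(x_0,Y_0)$.

If $n(I,\eta)\ge6$, define $H^*$ in the same way with $\mu=\eta$ and $\omega=\eta^{3/2}$. It is again integral, and (2.2) holds trivially with $\xi=1$, $z_0=0$, $q=0$.

*The frame.* In the last two cases take as origin $p'=(\mu x_0,\varphi(\mu x_0)+\omega Y_0)$. Shear so that the $x$-axis has slope $\varphi'(\mu x_0)$. With $\theta=\omega/\mu^{3/2}\preceq1$, we obtain
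$$\hat G=(\text{unit})^2\,\theta^4H^*\big(x_0+x,\ Y_0+\theta^{-1}(y+x^2\psi(x))\big),\qquad\psi\in B[[x]].$$
Since $H^*$ has degree 4 in $Y$, this series is integral, and (2.2) gives (3.1). Passing from sheared to orthonormal coordinates preserves (3.1).

Finally suppose $a=1$, $\mu\succ\eta$, and the line $s=0$ is at distance $\prec\mu$ from $p'$. Let $Z$ be the set of points at distance $\prec\mu$ from $p'$ where $G\preceq\omega^4\xi^8$. It is invariant under reflection in this line. Since $\bar H_4^*$ is definite, $Z$ corresponds to $z-z_0\preceq\xi^2$ in the variables of $H^*$. So $Z$ lies in the rectangle $x\preceq\mu\xi^2$, $y\preceq\mu^{3/2}\xi^2$ of the frame, and contains both $p'$ and a point at distance of exact order $\mu\xi^2$ from $p'$.

Reflecting these two points, we see that the line $s=0$ meets the rectangle, and that the $x$-axis is within an angle $O(\mu^{1/2})$ of being parallel or perpendicular to that line. Translations within the rectangle and rotations through such angles preserve (3.1). This gives (iii). ■

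## 4 Likelihood of Local Presentations

A box has *type* $(a,b,c)$ if its variables are $t_1,\dots,t_a\in[0,1]$ and $w=(u_1,\dots,u_b,v_1,\dots,v_c)\in[-1,1]^{b+c}$. Let $\mathcal Q$ be the space of polynomials without constant term of weighted degree $\le4$, where the $t_i$ and $u_i$ have weight 2 and the $v_i$ have weight 1. The $u_i$ will arise from variables $t_i$ which stay away from 0.

Let $\mathcal C$ be a closed bounded set of $C^\infty$ functions on the box. For a smooth function $F_0$, let $\mathcal N(F_0,\eta)$ be the set of $q\in\mathcal Q$ with the following property: for some constant, $F=F_0+q+\text{const}$ is a non-negative member of $\mathcal C$ which fails to be $(\eta,N,D)$-presentable at some point of the inner box. This set is compact, with diameter bounded in terms of $\mathcal C$.

We say the type *has exponent* $\alpha$ if, for all $\mathcal C,N,\epsilon$, there is $D$ such that
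$$\operatorname{vol}\mathcal N(F_0,\eta)\lesssim\eta^{\alpha-\epsilon}.$$
Here $\lesssim$ denotes inequality up to a constant independent of $F_0$ and $\eta$. By Proposition 3.1, types of dimension $\le1$ have every exponent.

**Lemma 4.1** (i) *Type $(0,0,2)$ has exponent 31. It has exponent $65/2$ if the monomials of degree 5 are added to $\mathcal Q$.*

(ii) *Type $(0,1,1)$ has exponent 21.*

(iii) *For type $(1,0,1)$, let $F_\omega$ be a measurable family over a measure space of bounded mass. Suppose that, uniformly in $v$ and $0<\tau<1$,*
$$\operatorname{meas}\{\omega\mid|\partial_t^2\partial_vF_\omega(0,v)|\le\tau\}\lesssim\tau\log(2/\tau).\tag{4.1}$$
*Then $\int\operatorname{vol}\mathcal N(F_\omega,\eta)\,d\omega\lesssim\eta^{35/2-\epsilon}$, with $D$ depending only on $\mathcal C,N,\epsilon$.*

**Proof** We apply Proposition 3.1, and suppress factors $\eta^{-O(\epsilon)}$, including logarithms. Flatness survives doubling $\mu$, rotating the frame through $O(\mu^{1/2})$, and moving the origin within $|x|\le\mu\xi^2$, $|y|\le\mu^{3/2}\xi^2$. So we may fix a dyadic $\mu$ and use a net of $\mu^{-1/2}$ directions, with $\mu^{-5/2}\xi^{-4}$ origins for each. In a flat frame, the coefficient of $x^iy^j$ in $\tilde F$ is
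$$\lesssim\mu^{6-i-3j/2}\,\xi^{2\max(4-i-j,\,0)}\qquad(i+j\le5).\tag{4.2}$$
Recall that $\mu\xi=\eta$.

(i) The product of the 14 bounds (4.2) with $1\le i+j\le4$ is $\mu^{34}\xi^{32}$. By (3.1), the normalized coefficients also lie within $\xi$ of a six-parameter family of squares, which gives a further factor $\xi^8$. Summing over the net gives $\mu^{31}\xi^{36}\le\eta^{31}$. If the quintic coefficients vary as well, the bounds for $x^5$ and $x^4y$ contribute an additional $\mu^{3/2}$.

(iii) Here $t=s^2$, and $\mathcal Q$ is spanned by $v,v^2,v^3,v^4,t,tv,tv^2,t^2$. Note that $\partial_t^2\partial_v$ annihilates $\mathcal Q$.

First suppose the line $s=0$ is an axis of the frame. If an even polynomial is $q^2+O(\xi)$, then the product of the even and odd parts of $q$ is $O(\xi)$. So $q$ may be replaced by one of these parts. The eight normalized coefficients thus lie within $\xi$ of a family with at most four parameters, which gives a factor $\xi^4$. There are two possibilities.

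- The $x$-axis is the line $s=0$. The bounds (4.2) have product $\mu^{20}\xi^{18}$, and there are $\mu^{-1}\xi^{-2}$ origins. The total is $\mu^{19}\xi^{20}$.
- The $y$-axis is the line $s=0$. The product is $\mu^{37/2}\xi^{18}$, and there are $\mu^{-3/2}\xi^{-2}$ origins. The bound for $x^4y$ and (4.1) give a factor $\mu^{1/2}$. The total is $\mu^{35/2}\xi^{20}$.

Now consider the other frames. Write
$$s=\sigma+c_1x-c_2y,\qquad v=v_0+c_2x+c_1y,\qquad\lambda=|c_2|,$$
and fix the dyadic sizes of $\sigma>0$ and $\lambda$. By conditions (i), (ii) of Proposition 3.1 and the freedom to move the frame, we may assume $\lambda\gtrsim\mu^{1/2}$ and $\sigma\gtrsim\mu^{3/2}$. When $\lambda<\frac12$, we may also assume $\sigma\gtrsim\mu$. There are $\lesssim\lambda\sigma\mu^{-3}\xi^{-4}$ frames to consider.

Put $v'=v-v_0$ and
$$t'=t-(\sigma+c_1v'/c_2)^2=-\frac{y}{c_2}\big(2\sigma+2c_1x+\text{const}\cdot y\big).$$
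Modulo constants, $v',v'^2,v'^3,v'^4,t',t'v',t'v'^2,t'^2$ is a unimodular basis of $\mathcal Q$. The coefficients of $x,x^2,x^3,x^4,y,xy,x^2y,y^2$ form a triangular system on this basis, with determinant of size $\sigma^5\lambda^8$. Their bounds (4.2) have product $\mu^{55/2}\xi^{28}$. So the total volume is
$$\lesssim\mu^{49/2}\xi^{24}\sigma^{-4}\lambda^{-7}.\tag{4.3}$$

If $\lambda\ge\frac12$, this is $\lesssim\mu^{37/2}\xi^{24}$. If $\lambda<\frac12$, the bound for $x^4y$ gives $|\partial_s^4\partial_v\tilde F|\lesssim\lambda$ at the origin of the frame. Hence $|\partial_t^2\partial_vF_\omega(0,v_0)|\lesssim\lambda+\sigma$. By (4.1) we may multiply (4.3) by $\lambda+\sigma$, and the result is $\lesssim\mu^{35/2}\xi^{24}$. Every total obtained is at most $\eta^{35/2}$.

(ii) Substitute $u=s^2-2$, and apply Proposition 3.1 on small squares in the $(s,v)$-plane. By Taylor's theorem this substitution affects presentability only through constants and the value of $D$. The computation of (4.3) applies with $\sigma$ of size 1, and gives $\mu^{21}\xi^{24}\le\eta^{21}$. ■

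For a monomial, let $\deg'$ count each $t_i$ twice and the other variables once. Put
$$\kappa(a,b,c)=\sum(4-\deg')-(b+c),$$
the sum being over the monomials in $\mathcal Q$. Each additional variable increases $\kappa$ by at least 2, and
$$\kappa(0,0,3)=28,\qquad\kappa(0,1,2)=25,\qquad\kappa(1,0,2)=18.$$
The *successors* of a type are obtained by deleting one variable, or by turning one $t$-variable into a $u$-variable. The next proof follows the induction on dimension of Fefferman and Phong [8], keeping track of volumes.

**Lemma 4.2** *If $\alpha\le\kappa(a,b,c)$ and all successors of $(a,b,c)$ have exponent $\alpha$, then $(a,b,c)$ has exponent $\alpha$. Moreover, $(1,0,2)$ has exponent $35/2$.*

**Proof** Suppose $F\in\mathcal C$ is non-negative and is not presentable at $p$. Let $\nu$ be the least power of 2 which bounds all of
$$\eta^{1-\epsilon},\qquad F(p)^{1/4},\qquad\|\nabla^2\tilde F(p)\|^{1/2},\qquad\sqrt{t_i(p)}.$$
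Multiplying $\mathcal C$ by a constant, we may assume $\nu\le\frac12$. On the ball of radius $\nu$ about $p$, the odd part of the cubic Taylor polynomial of $\tilde F$ is $\ge-C\nu^4$, so it is $O(\nu^4)$. Hence $\|\nabla^j\tilde F(p)\|\lesssim\nu^{4-j}$ for $j\le4$.

Let $c_0>0$ be a small constant. Choose $w^0$ within $c_0\nu$ of $w(p)$, from a net of $O(\nu^{-b-c})$ points of the inner box. The function
$$F_1(t,w)=\nu^{-4}F(\nu^2t,\ w^0+\nu w)$$
lies in a bounded subset of $C^\infty([0,4]^a\times[-1,1]^{b+c})$, independent of $c_0$ and $\nu$. Modulo constants, the same substitution maps $\mathcal Q$ onto itself and multiplies volumes by $\nu^{-\kappa-b-c}$. Let $p_1$ be the image of $p$.

The $q$ for which $\nu\le2\eta^{1-\epsilon}$ therefore have total volume $\lesssim\eta^{(1-\epsilon)\kappa}$. For the others, $\eta/\nu\le\eta^\epsilon$. So a presentation of $F_1$ on a $C\eta/\nu$-cell, with $N$ replaced by an integer $\ge2N/\epsilon$, gives a presentation of $F$. On such cells, smooth functions may be replaced by Taylor polynomials of bounded degree. In particular $F_1(p_1)<c_0$, since otherwise $\sqrt{F_1}$ gives a presentation.

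If some $t_i(p_1)\ge c_0$, restrict to one of boundedly many boxes on which $t_i\ge c_0/2$. After affine changes in the individual variables, $t_i$ becomes a $u$-variable. We are then in a successor type.

Otherwise $p_1$ is within $O(c_0)$ of the origin and $\|\nabla^2\tilde F_1(p_1)\|\ge\frac14$. Since $\tilde F_1\ge0$ and $\tilde F_1(p_1)<c_0$, second differences show $\nabla^2\tilde F_1(p_1)\ge-C\sqrt{c_0}$. So a diagonal entry of this hessian is bounded below by a positive constant. For $c_0$ small, one of the following holds on a box of fixed size about the origin, with $p_1$ in its inner box.

- $\partial F_1/\partial t_i$ has a positive lower bound. Then $F_1=G+t_ih^2$, where $G=F_1|_{t_i=0}$.
- $\partial^2F_1/\partial w_i^2$ has a positive lower bound, and the minimum in $w_i$ is interior. Then $F_1=G+h^2$, where $G=\min_{w_i}F_1$.

In both cases $G\ge0$, and $G,h$ lie in bounded sets of smooth functions. So $G$ is not presentable. Write the rescaled $q$ as $q'+q''$, where $q''$ consists of the monomials involving the deleted variable. Then $q''$ ranges over a set of bounded diameter. For fixed $q''$ we have $G=G_0+q'+\text{const}$, with $G_0$ independent of $q'$. Fubini's theorem and the hypothesis now give
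$$\operatorname{vol}\mathcal N(F_0,\eta)\lesssim\eta^{(1-\epsilon)\kappa}+\sum_\nu\nu^\kappa(\eta/\nu)^{\alpha-\epsilon}.$$
This proves the first assertion.

For $(1,0,2)$, the successors $(0,0,2)$ and $(0,1,2)$ have exponent 21, by Lemma 4.1 and the first assertion. For the successor $(1,0,1)$ it suffices to verify (4.1), with $\omega=q''$. Call the deleted variable $z$, so that $q''$ contains terms $tz(\beta+\gamma v)$. At $t=0$ the minimizing $z$ does not depend on $\beta,\gamma$, and
$$\partial_t^2G_0(0,v)=\partial_t^2F_1-\frac{W^2}{\partial_z^2F_1},\qquad W=\partial_t\partial_zF_1=W_0(v)+\beta+\gamma v.$$
Only $W$ depends on $\beta,\gamma$. For fixed $v$, the pair $(W,W')$ is a unimodular affine function of $(\beta,\gamma)$. The quantity $\partial_t^2\partial_vG_0(0,v)$ is affine in $W'$, with slope of size $|W|$. So the measure in (4.1) is
$$\lesssim\int_{-C}^C\min(1,\tau/|W|)\,dW\lesssim\tau\log(2/\tau).\quad■$$

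**Corollary 4.3** *Under the hypotheses of Theorem 1.1, for all $N$ and $\epsilon>0$ there is $D$ with the following property. Let $\mathcal B$ be the set of $f\in\mathcal P_m$, $\|f\|\le2$, such that $f-f_*$ fails to be $(\eta,N,D)$-presentable at some point of the inner box of one of the charts. Then $\operatorname{vol}\mathcal B\lesssim\eta^{\alpha-\epsilon}$.*

**Proof** A chart has type $(a,0,d-a)$, and its space $\mathcal Q$ is contained in $\mathcal P_m$. By Fubini's theorem it suffices to find exponents for these types.

Every type has exponent 4, by induction, since $\kappa\ge4$ in dimension $\ge2$. By Lemmas 4.1 and 4.2, the types $(0,0,c)$ have exponent 28, the types $(0,1,c)$ have exponent 21, and the types $(1,0,c)$ with $c\ge2$ have exponent $35/2$.

Two cases with $d=2$ remain. For a chart of type $(1,0,1)$, we have $t^2v\in\mathcal P_m$. This gives (4.1), with $\omega$ in a complement of $\mathcal Q$. For a chart of type $(0,0,2)$, $\mathcal P_m$ contains the quintic monomials, which gives $65/2$. ■

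## 5 Degree Bounds for Exact Presentations

We now prove the upper bound in Theorem 1.1. Truncation of smooth sums of squares is used in [1]. Lifting to a box is used in [10], and the Chebyshev coefficient norm in [9].

Scale so that $|x_i|,g_j\le\frac12$ on $K$. By Putinar's theorem, $1-x_i^2$ and $1-g_j$ lie in $M$, and then so does $g_j(1-g_j)=g_j(1-g_j)^2+g_j^2(1-g_j)$. Work on $Z=[-1,1]^n\times[0,1]^l$, with coordinates $z=(x,u)$, and put $u_0=1$. Let $J$ be the ideal generated by the ideal of $V$ and the $u_j-g_j(x)$, and fix generators $b_i$ of $J$. The zero set of $J$ in $Z$ is the graph $\Gamma$ of $(g_1,\dots,g_l)$ over $K$.

Let $\mathcal T_r$ be the cone generated by the products of $1$, $u_j$, $1-x_i^2$, $u_j(1-u_j)$ with squares of polynomials of degree $\le r$. If $f-f_*\in\mathcal T_r+J$, then substituting $u_j=g_j$ gives $\operatorname{ord}(f)=O(r)$.

**Lemma 5.1** *Let $0<\epsilon<1$ and $r=\eta^{-1-\epsilon}$, with $\eta$ small. If $\|f\|\le2$ and $f\notin\mathcal B$, then*
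$$f-f_*\equiv\sum_{j=0}^lu_j\sum_ih_{ij}^2+e\pmod J,$$
*where $h_{ij}$ and $e$ are polynomials of degree $O(r)$, there are $O(\eta^{-n-l})$ terms, and $|h_{ij}|\lesssim\eta^{-1}$, $|e|\lesssim\eta^N$ on $Z$.*

**Proof** Use the coordinates $(x,s)$, where $u_j=s_j^2$. Call a function *tame* if it is even in each $s_j$ and its derivatives of order $k$ are $O(\eta^{-C-k})$, for a fixed $C$ and every $k$. Choose tame functions $\chi$ with $\sum\chi^2=1$, each supported, for $s\ge0$, in a cube of side $c\eta$, where $c$ is small.

By $(**)$, the $b_i$ have jacobian rank $n+l-d$ along $\Gamma$ in the coordinates $(x,s)$. So $\sum b_i^2$ is comparable to the squared distance to $\Gamma$. If the support of $\chi$ is at distance $\ge c\eta$ from $\Gamma$, division by $\sum b_i^2$ writes $\chi^2(f-f_*)$ as a combination of the $b_i$ with tame coefficients.

Otherwise the support is near a point of $\Gamma$ over some $p\in K$. Take a chart with $p$ in its inner box, and let $F(t,w)$ express $f-f_*$ there. Regard each $t_i$ as the corresponding multiple of a variable $u_j$. By Hadamard's lemma, $f(x)-f_*-F(t,w(x))$ is a combination of the $b_i$ with uniformly smooth coefficients. On the support of $\chi$, the point $(t,w(x))$ lies in the $\eta$-cell of $p$, so we may insert the presentation of $F$.

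Each summand $h^2$ or $t_ih^2$ of that presentation is bounded on the cell. By equivalence of norms on polynomials of degree $\le D$, the derivatives of $h$ of order $k$ in $(s,w)$ are $O(\eta^{-1-k})$ there. So $\chi h$ is tame.

Summing over $\chi$ gives the required identity with tame functions in place of the $h_{ij}$ and of the coefficients of the $b_i$. Under $x_i=\cos\theta_i$, $u_j=\sin^2(\phi_j/2)$, tame functions become even periodic functions with the same type of bounds. Truncating their Chebyshev expansions at degree $r$ causes an error smaller than any fixed power of $\eta$, because $r\eta=\eta^{-\epsilon}$. ■

**Proof of the upper bound in Theorem 1.1** We use the following fact. If a set in a fixed ball ranges over a semialgebraic family, then passing to its $\delta$-neighbourhood adds $O(\delta)$ to its volume. To see this, thicken in one coordinate direction at a time, and note that each line meets the set in boundedly many intervals.

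For $p\in K$, put
$$\Phi_p=|x-p|^2+\sum_j(g_j-g_j(p))^2+\sum_{g_j(p)=0}g_j\ \in\mathcal P_m.$$
Call $f$ *$\gamma$-regular* if there is $p\in K$ such that $f-f(p)\ge\gamma\Phi_p$ on $K$ and each non-zero $g_j(p)$ is $\ge\gamma$. Let $\gamma(f)$ be the supremum of such $\gamma\in[0,1]$.

This function is semialgebraic. It is positive on a dense set, as one sees by adding a small multiple of $\Phi_p$ at a minimum point $p$. So it is continuous and positive off a closed semialgebraic set $Y$ of positive codimension. By Łojasiewicz's inequality [4, §2.6], $\gamma(f)\ge c\operatorname{dist}(f,Y)^C$ on the unit ball. We can therefore fix $L$, independent of $N$, such that with $\gamma=\eta^L$, $f$ is $\gamma$-regular with probability $1-O(\eta^\alpha)$. We take $L\ge\alpha$.

For fixed $N,D$, the sets $\mathcal B$ form a semialgebraic family in $\eta$. By Corollary 4.3 and the fact above, the following holds with probability $1-O(\eta^{\alpha-\epsilon})$: $f$ is $\gamma$-regular at some $p$, and $f'=f-\gamma\Phi_p$ is not in $\mathcal B$. We show that $\operatorname{ord}(f)=O(r)$ for such $f$, provided $N$ is large.

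The polynomial $f'$ attains its minimum $f_*$ at $p$. Apply Lemma 5.1 to $f'$, and let $z^0=(p,u^0)\in\Gamma$. Evaluating at $z^0$ gives $|h_{ij}(z^0)|\lesssim\eta^{N/2}\gamma^{-1/2}$ whenever $u_j^0>0$, including $j=0$. For these $j$, replace $h_{ij}$ by $h_{ij}-h_{ij}(z^0)$. The new error satisfies $e(z^0)=0$ and $|e|\lesssim\eta^{N/2-C}$ on $Z$. Here and below, $C$ is independent of $N$.

By the Lagrange multiplier rule, $de(z^0)$ is a combination of the $db_i$ and the $du_j$ with $u_j^0=0$. By $(**)$ and compactness, the coefficients can be taken $O(\|de(z^0)\|)$. Taylor's formula now gives
$$e\equiv\sum_{u_j^0=0}\epsilon_ju_j+\sum_k\lambda_k^2e_k\pmod J,$$
where the $\lambda_k$ are the functions $(z_i-z_i^0)\pm(z_j-z_j^0)$. Let $|e_k|_1$ be the sum of the absolute values of the Chebyshev coefficients of $e_k$ on $Z$. Since $r\le\eta^{-2}$, Markov's inequality shows that $|\epsilon_j|$ and $|e_k|_1$ are $\lesssim\eta^{N/2-C}$. For $N$ large, both are $o(\gamma)$.

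Let $T$ be a product of Chebyshev polynomials on $Z$, of degree $O(r)$. The identity $1-T_j(x)^2=(1-x^2)U_{j-1}(x)^2$ and telescoping give $1-T^2\in\mathcal T_{O(r)}$. Hence
$$1\pm T=\tfrac12(1\pm T)^2+\tfrac12(1-T^2)\in\mathcal T_{O(r)};$$
compare [15, Proposition 5.8]. Thus $|e_k|_1+e_k\in\mathcal T_{O(r)}$. Modulo $J$,
$$e+\gamma\Phi_p\equiv\sum_{u^0_j=0}(\gamma+\epsilon_j)u_j+\sum_k\lambda_k^2(|e_k|_1+e_k)+\Big(\gamma|z-z^0|^2-\sum_k|e_k|_1\lambda_k^2\Big),$$
and each of the three terms lies in $\mathcal T_{O(r)}$. So $f-f_*\in\mathcal T_{O(r)}+J$.

We have shown $\operatorname{Prob}(\operatorname{ord}(f)>C'\eta^{-1-\epsilon})\lesssim\eta^{\alpha-\epsilon}$ for a constant $C'$. As $\epsilon$ is arbitrary, the upper bound follows. ■

## 6 Lower Bounds

We shrink a fixed polynomial which has no presentation, as in [19] and [2], and count the ways of doing so. There is one model $\Pi$ for each case, of weighted degree $\omega$.

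| Case | Variables $X$ | Weights | $\omega$ | $\Pi$ |
|---|---|---|---|---|
| corner | $t_1,t_2\ge0$ | $2,2$ | 4 | $(t_1+t_2-1)^2+t_1t_2$ |
| boundary | $t\ge0$, $y$ | $2,\frac32$ | 6 | $t(t-1)^2+(6-5t)y^2+2y^4$ |
| no boundary, $d\ge3$ | $y_1,y_2,y_3$ | $1,1,1$ | 4 | $\Pi_0-\min\Pi_0$ |
| no boundary, $d=2$ | $x,y$ | $1,\frac32$ | 6 | the boundary model with $t=x^2$ |

Here $\Pi_0$ is the dehomogenization of a positive definite quaternary quartic form which is not a sum of squares. Such forms exist by Hilbert [11]. In each case, the part $\Pi^{\rm top}$ of weight $\omega$ is positive on the domain away from the origin. Let $\mathcal K$ be the quadratic module of $\mathbb R[X]$ generated by the $t$-variables, if there are any.

**Lemma 6.1** *If $\Pi'$ has weighted degree $\le\omega$ and is sufficiently close to $\Pi$ modulo constants, then $\Pi'-\min\Pi'\notin\mathcal K$.*

**Proof** Leading terms cannot cancel in a presentation in $\mathcal K$, and the domain has interior points. So the elements of $\mathcal K$ of bounded degree form a closed cone. The minimum depends continuously on $\Pi'$ near $\Pi$. It therefore suffices to show that $\min\Pi=0$ and $\Pi\notin\mathcal K$. For the third model this is clear.

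In a presentation $\sigma_0+t_1\sigma_1+t_2\sigma_2$ of the first model, $\sigma_1$ and $\sigma_2$ are constants. The zeros $(1,0)$ and $(0,1)$ force them to vanish. But $\Pi$ takes negative values on $\mathbb R^2$, so $\Pi\ne\sigma_0$.

The second model is non-negative for $t\ge0$. This is clear for $t\le6/5$, and for larger $t$ it follows from
$$8t(t-1)^2-(5t-6)^2=(t-2)^2(8t-9).$$
It vanishes at the non-collinear points $(1,0)$ and $(2,\pm1)$. In a presentation $\sigma_0+t\sigma_1$, the weights force $\sigma_1$ to be a sum of squares of affine functions, so $\sigma_1=0$. But $\Pi(-1,0)<0$.

If the fourth model were a sum of squares, averaging over $x\mapsto-x$ would give a presentation of the second. ■

We also use the theorem of Bos, Levenberg, Milman and Taylor [5]. On a smooth compact algebraic submanifold of Euclidean space without boundary, the unit tangential derivatives of a polynomial $P$ are bounded by $C\deg(P)\max|P|$.

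**Proof of the lower bound in Theorem 1.1** Choose $p\in K$ at which the number of active constraints equals the number of $t$-variables in the model. Take local coordinates $(X,z)$ at $p$, consisting of these constraints and affine linear functions.

*A base polynomial.* In the first three cases, let $f^0$ be $C|\cdot-p|^6$ plus a polynomial of degree $\le5$ having the same 5-jet on $V$ at $p$ as $\Pi^{\rm top}+|z|^2$. Here $C$ is large. In the last case, take $x,y$ to be orthonormal coordinates of the projection to the tangent plane, and put $f^0=2y^4+|\cdot-p|^6$. In all cases $f^0\in\mathcal P_m$, and $p$ is its only minimum point on $K$.

For $f$ near $f^0$, the local minimum $G_f(X)=\min_zf(X,z)$ is smooth near $X=0$, and $f_*=\min G_f$. The function $G_{f^0}$ is $\Pi^{\rm top}$ plus terms of higher weight. If $q$ is a combination of monomials in $X$ of weight $<\omega$, then $q\in\mathcal P_m$ and $G_{f+q}=G_f+q$.

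*Counting.* Consider the coordinate systems obtained by small translations of the variables in $X$ other than the $t$-variables. In the last case allow small rotations as well. Fix a small $\epsilon_0>0$. For one such system and small $\delta>0$, consider those $f$ within $\epsilon_0$ of $f^0$ with the following property: for every monomial of weight $j\in(0,\omega)$, its Taylor coefficient in $G_f$, divided by $\delta^{\omega-j}$, is within $\epsilon_0$ of its coefficient in $\Pi$.

By Fubini's theorem, these $f$ have volume $\gtrsim\delta^{\sum(\omega-j)}$. In the four cases,
$$\sum(\omega-j)=4,\qquad19,\qquad31,\qquad71/2.$$

Write $\delta\cdot X$ for the weighted dilation. For such an $f$, the function $\delta^{-\omega}(G_f(\delta\cdot X)-G_f(0))$ is a polynomial close to $\Pi-\Pi(0)$, plus a remainder. The remainder tends to 0 on bounded sets. It is dominated by a small multiple of $\Pi^{\rm top}$ as long as $\delta\cdot X$ stays in a small fixed neighbourhood of the origin. So the minimum points of $G_f$ have the form $\delta\cdot X$ with $X$ bounded.

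Thus $f$ determines the origin up to $O(\delta^j)$ in a variable of weight $j$. In the last case it also determines the angle up to $O(\delta^{1/2})$. Indeed, the coefficient of $xy^3$ is $O(\delta^{1/2})$, and its derivative with respect to the angle is bounded away from zero.

Let the coordinate system run through a net with these spacings. The sets of polynomials obtained have bounded overlap, and their number is of order $1$, $\delta^{-3/2}$, $\delta^{-3}$, $\delta^{-3}$ respectively. Their union $\mathcal E_\delta$ therefore has volume $\gtrsim\delta^\alpha$.

*The order.* Fix $\epsilon>0$. We claim that $\operatorname{ord}(f)>\delta^{\epsilon-1}$ for all $f\in\mathcal E_\delta$, once $\delta$ is small. Otherwise there is a sequence $\delta\to0$, and $f\in\mathcal E_\delta$, with
$$f-f_*=\sum_{j\ge0}g_j\sum_ih_{ij}^2,\qquad g_0=1,\qquad\deg h_{ij}\le r=\delta^{\epsilon-1}.$$
Passing to a subsequence, $\delta^{-\omega}(G_f(\delta\cdot X)-f_*)$ tends to $\Pi'-\min\Pi'$, with $\Pi'$ as in Lemma 6.1.

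By $(**)$, the set $\tilde K=\{(x,s)\mid x\in V,\ s_j^2=g_j(x)\}$ is a smooth compact algebraic manifold. With $s_0=1$, the vector $P=(s_jh_{ij})$ satisfies $|P|^2=f-f_*=O(1)$ on $\tilde K$. Apply [5] repeatedly to the inner products of $P$ with unit vectors, using polynomial vector fields which span the tangent spaces. We find that the derivatives of $P$ of order $k$ have norm $O(r^k)$.

Restrict $P$ to the submanifold where $z$ takes its minimizing value. The coordinates there are the square roots of the $t$-variables and the other variables in $X$. Each is $O(\delta)$ at $\delta\cdot X$ when $X$ is bounded. So $P$ differs at these points from its Taylor polynomial $P_k$ by $O((r\delta)^{k+1})$, which is $o(\delta^\omega)$ for a fixed large $k$.

Each component of $P_k$ is either even in all the square roots, or one square root times such an even polynomial. Hence $|P_k|^2\in\mathcal K$. So $\Pi'-\min\Pi'$ is a limit of elements of $\mathcal K$ of bounded degree, and lies in $\mathcal K$. This contradicts Lemma 6.1 and proves the claim.

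Multiplying $\mathcal E_\delta$ by a fixed positive constant places it in the unit ball. Thus $\operatorname{Prob}(\operatorname{ord}(f)>\delta^{\epsilon-1})\gtrsim\delta^\alpha$ for every small $\epsilon>0$. This completes the proof of Theorem 1.1. ■

## References

[1] F. Bach and A. Rudi, *Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials.* SIAM J. Optim. **33**(2023), 2137–2159.

[2] L. Baldi, K. Kozhasov, and L. Slot, *Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations.* arXiv:2612.39852.

[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations.* arXiv:2610.24638.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry.* Springer-Verlag, Berlin, 1998.

[5] L. Bos, N. Levenberg, P. Milman, and B. A. Taylor, *Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$.* Indiana Univ. Math. J. **44**(1995), 115–138.

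[6] S. Bosch, U. Güntzer, and R. Remmert, *Non-Archimedean Analysis.* Springer-Verlag, Berlin, 1984.

[7] M.-D. Choi and T.-Y. Lam, *Extremal positive semidefinite forms.* Math. Ann. **231**(1977), 1–18.

[8] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators.* Proc. Nat. Acad. Sci. U.S.A. **75**(1978), 4673–4674.

[9] S. Gribling, E. de Klerk, and J. C. Vera, *Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies.* arXiv:2605.31496.

[10] O. Heijmans-Kuryatnikova, J. C. Vera, and L. F. Zuluaga, *Degree bounds for Positivstellensätze of general semialgebraic sets.* arXiv:2605.15821.

[11] D. Hilbert, *Über die Darstellung definiter Formen als Summe von Formenquadraten.* Math. Ann. **32**(1888), 342–350.

[12] L. Huang, *Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy.* arXiv:2612.20930.

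[13] J. B. Lasserre, *Global optimization with polynomials and the problem of moments.* SIAM J. Optim. **11**(2001), 796–817.

[14] A. H. Lightstone and A. Robinson, *Nonarchimedean Fields and Asymptotic Expansions.* North-Holland, Amsterdam, 1975.

[15] M. Marshall, *Representations of non-negative polynomials, degree bounds and applications to optimization.* Canad. J. Math. **61**(2009), 205–221.

[16] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy.* Math. Program. **146**(2014), 97–121.

[17] A. Pfister, *Quadratic Forms with Applications to Algebraic Geometry and Topology.* Cambridge University Press, Cambridge, 1995.

[18] M. Putinar, *Positive polynomials on compact semi-algebraic sets.* Indiana Univ. Math. J. **42**(1993), 969–984.

[19] B. Reznick, *On the absence of uniform denominators in Hilbert's 17th problem.* Proc. Amer. Math. Soc. **133**(2005), 2829–2834.

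[20] C. Scheiderer, *Non-existence of degree bounds for weighted sums of squares representations.* J. Complexity **21**(2005), 823–844.
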